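# A Conjugate Gradient Path Algorithm that Finds Scaled Stationary Points of Smooth Bound-Constrained Systems with $O(\varepsilon^{-7/4})$ Products

Claude

*Autonomous unpublished manuscript*

**Abstract.** Jia and Zhu proved that an affine scaling conjugate gradient path method for bound-constrained nonlinear systems drives the scaled gradient of the least-squares merit function to zero. Their theorem assumes nondegeneracy and conditions on the computed steps, and it gives no rate. We present a different interior algorithm of this type, which needs none of these hypotheses, and we bound its work.

Suppose that, near the initial level set, the gradient is bounded and the gradient and Hessian are Lipschitz continuous. Weight each gradient component by the $\nu$th power of the distance, capped at one, to the bound towards which the negative gradient points. For $1/3\le\nu\le1$, all weighted components are brought below $\varepsilon$ in $O(\varepsilon^{-3/2})$ iterations and $O(\varepsilon^{-7/4})$ Hessian–vector products. For $0<\nu<1/3$, $O(\varepsilon^{-(2+\nu)/(1+\nu)})$ products suffice. The constants depend on the initial gap, the Lipschitz constants and the distance of the starting point from the boundary, but not on the dimension $n$. The earlier bounds of order $\varepsilon^{-7/4}$ known to us concern the weakest weight, $\nu=1$. For the Euclidean norm used by Jia and Zhu, with a bounded scaling matrix and $\varepsilon\le1/n$, the bound is $O(\varepsilon^{-7/4}+n^{1/3}\varepsilon^{-5/3})$.

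*Mathematics subject classification:* 90C30, 65K05, 90C60.

*Key words:* Conjugate gradient path, Interior points, Affine scaling, Worst-case complexity.

## 1. Introduction

This paper concerns the work needed by an affine scaling interior method for the system

$$F(x)=0,\qquad x\in\Omega=\{x\in\mathbb R^n\mid l\le x\le u\}.\tag{1.1}$$

Here $F$ is a continuously differentiable map from an open set containing $\Omega$ into $\mathbb R^m$, and the bounds $l<u$ may have infinite entries. Put

$$f(x)=\tfrac12\|F(x)\|^2,\qquad g(x)=\nabla f(x)=F'(x)^TF(x).$$

In general a descent method can only be expected to find a stationary point of $f$ on $\Omega$. Following Coleman and Li [5], let $|v^i(x)|$ equal $x^i-l^i$ if $g^i(x)\ge0$ and $u^i-x^i$ if $g^i(x)<0$, with an infinite value replaced by $1$. Let $D(x)^{-1}=\operatorname{diag}(|v^i(x)|^{1/2})$. A point $x\in\Omega$ is stationary exactly when $D(x)^{-1}g(x)=0$.

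Methods for (1.1) based on this or related scalings were developed by Bellavia, Macconi and Morini [1] and by Kanzow and Klug [10]. Jia and Zhu [9] compute the step along a conjugate gradient path. Their global result (Theorems 3.6 and 4.1 of [9]) is that $\|D(x_k)^{-1}g(x_k)\|\to0$. Besides smoothness and boundedness, it assumes that the stationary points are isolated and nondegenerate. It also assumes that the computed steps $p_k$ are bounded and satisfy a lower bound on $|v_k^i|/|p_k^i|$.

To discuss rates, define for $0<\nu\le1$

$$\Psi_\nu(x)=\max_i\ \min\{1,|v^i(x)|\}^{\nu}\,|g^i(x)|.\tag{1.2}$$

The condition $\Psi_\nu(x)\le\varepsilon$ becomes stronger as $\nu$ decreases. The scaling of [5, 9] corresponds to $\nu=1/2$.

The projected gradient method reaches this condition for every $\nu$ with $O(\varepsilon^{-2})$ gradients. Bounds of the same order are known for constrained Levenberg–Marquardt methods [14, 15]. If the Hessian is Lipschitz continuous, $O(\varepsilon^{-3/2})$ evaluations suffice for methods that solve nonconvex constrained subproblems [2, 4], but this count leaves out the cost of those subproblems. A second-order method based on affine scaling was also proposed recently by Pei, Lin, Louzeiro and Zhu [17]. Without bounds, the exponent $3/2$ is optimal for second-order methods [3], and $\varepsilon^{-7/4}$ gradients and Hessian–vector products suffice [18], even without logarithmic factors [11].

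With bounds, the results closest to ours are the following.

- Haeser, Liu and Ye [7] reach $\Psi_1\le\varepsilon$ in $O(\varepsilon^{-3/2})$ interior trust-region steps. O'Neill and Wright [16] do so by a log-barrier Newton-CG method with $\tilde O(n\varepsilon^{-3/4}+\varepsilon^{-7/4})$ products.
- Xie and Wright [21] obtain $\tilde O(\varepsilon^{-7/4})$ products, with no polynomial dependence on $n$, for a Euclidean measure with weight $\nu=1$ near the boundary. Their gradient components may have the wrong sign there by as much as $\varepsilon^{3/4}$. See also [19].

These guarantees do not give a comparable bound for the scaled gradient of [9]. A component with $|v^i|=\varepsilon$ and $g^i=1$ contributes $\varepsilon$ to $\Psi_1$ but $\varepsilon^{1/2}$ to $\Psi_{1/2}$. The papers [7, 16, 21] also treat second-order conditions, which we do not consider.

We prove the following, assuming that near the initial level set $g$ is bounded and $g$ and $\nabla^2f$ are Lipschitz continuous. Our algorithm finds an interior point with $\Psi_\nu\le\varepsilon$ using

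$$O\big(\varepsilon^{-\max\{3/2,\ 2/(1+\nu)\}}\big)\ \text{iterations and}\quad O\big(\varepsilon^{-\max\{7/4,\ (2+\nu)/(1+\nu)\}}\big)\ \text{products}.\tag{1.3}$$

Each iteration consists of one conjugate gradient run and a componentwise update. The constants depend on the distance of the starting point from the boundary, but not on $n$.

Thus the unconstrained exponents $3/2$ and $7/4$ hold down to $\nu=1/3$, and every positive $\nu$ gives an exponent below $2$. We know of no earlier dimension-independent bound below $\varepsilon^{-2}$ on the number of gradients and products for $\Psi_\nu$ with $\nu\le1/2$. We also bound the work for the Euclidean quantity $\|D^{-1}g\|$ of [9].

Three devices are combined.

1. A barrier acts only within distance $R$ of a bound. It has weight $\varepsilon R$, and steps are confined to a Dikin ellipsoid whose semi-axes are capped at order $R$.
2. A variable that comes very close to a bound is moved still closer and held there at a fixed charge in a potential function. Both holding and releasing a variable decrease this potential. This is what permits $\nu\le1/2$.
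3. The conjugate gradient path is stopped by a test on its smoothed residual.

Barrier steps in a Dikin ellipsoid go back to [6, 22] and underlie [7, 16]. Barriers with compact support are used in contact mechanics [12]. The truncation of the path is Steihaug's [20], residual smoothing is classical [23], and minimal residual iterates have been used for complexity bounds in [13].

Section 2 describes the model, the path and the algorithm. Section 3 proves the global convergence theorem with explicit bounds. Section 4 applies it to the scaled gradient, and Section 5 lists what remains open.

## 2. Algorithm

Norms are Euclidean unless marked otherwise, and superscripts denote components. For $x\in\operatorname{int}(\Omega)$ let

$$s^i(x)=\min\{x^i-l^i,\ u^i-x^i\}\in(0,\infty].$$

Let $\sigma^i(x)=1$ if $x^i-l^i\le u^i-x^i$, and $\sigma^i(x)=-1$ otherwise. Fix $x_0\in\operatorname{int}(\Omega)$ and put

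$$\delta_0=\min\{1,s^1(x_0),\dots,s^n(x_0)\}.$$

The method uses a symmetric matrix $H(x)$, for instance $\nabla^2f(x)$ or $F'(x)^TF'(x)$, only through products with vectors.

### 2.1. The affine scaling model

Given $\varepsilon>0$, $R\in(0,\delta_0]$ and $L\ge1$, set

$$\mu=\varepsilon R,\qquad a=\tfrac18\min\{R,\sqrt{\mu/L}\},\qquad w^i(x)=\min\{s^i(x),R\},\qquad t^i(x)=w^i(x)/R.\tag{2.1}$$

Define

$$b(t)=\int_t^1\frac{(1-z)^2}{z}\,dz\quad(0<t\le1),\qquad b(t)=0\quad(1\le t\le\infty),$$

and let

$$\beta^i(x^i)=b\Big(\frac{x^i-l^i}{R}\Big)+b\Big(\frac{u^i-x^i}{R}\Big).$$

Since $u^i-l^i\ge2R$, at most one of the two terms is nonzero, so $\beta^i=b(t^i)$. The function $\beta^i$ has a locally Lipschitz second derivative on $(l^i,u^i)$, and

$$(\beta^i)'=-\frac{\sigma^i(1-t^i)^2}{w^i},\qquad(\beta^i)''=\frac{1-(t^i)^2}{(w^i)^2},\qquad|(\beta^i)'''|\le\frac2{(s^i)^3}\quad\text{a.e.}\tag{2.2}$$

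For a set $A\subset\{1,\dots,n\}$ of *held* variables, the potential is

$$\Phi(x,A)=f(x)+\mu\sum_{i\notin A}\beta^i(x^i)+\mu\,|A|\,b(a/R).\tag{2.3}$$

We have $\Phi\ge f$. Because $R\le\delta_0$, we also have $\Phi(x_0,\emptyset)=f(x_0)$.

Let $W=W(x,A)$ be the matrix with columns $w^i(x)e_i$, $i\notin A$, where $e_i$ is the $i$th unit vector. Define

$$c^i(x,A)=\frac{w^ig^i}{\mu}-\sigma^i(1-t^i)^2\quad(i\notin A),\qquad B(x,A)=\frac{W^TH(x)W}{\mu}+\operatorname{diag}\big(1-(t^i)^2\big)_{i\notin A}.\tag{2.4}$$

By (2.2), $c(x,A)$ is the gradient at $p=0$ of $\Phi(x+Wp,A)/\mu$. Our model for the change in this function is

$$q(p)=c^Tp+\tfrac12p^TBp.$$

### 2.2. The conjugate gradient path and its properties

The following procedure applies to any vector $c$ and any symmetric matrix $B$, possibly indefinite.

**Procedure CG$(c,B)$.** Set $p_0=0$, $r_0=c$, $d_0=-c$. For $j=0,1,\dots$ do the following.

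(a) If $r_j=0$, return $p_j$ as an *inner point*. Otherwise put

$$m_j=\Big(\sum_{i=0}^j\|r_i\|^{-2}\Big)^{-1/2},\qquad\bar p_j=m_j^2\sum_{i=0}^j\frac{p_i}{\|r_i\|^2}.$$

If $m_j\le1/10$, return $\bar p_j$ as an inner point.

(b) Compute $Bd_j$. If $d_j^TBd_j>0$, put $\alpha_j=\|r_j\|^2/d_j^TBd_j$. If $d_j^TBd_j\le0$ or $\|p_j+\alpha_jd_j\|\ge1/10$, find the $\tau>0$ with $\|p_j+\tau d_j\|=1/10$ and return $p_j+\tau d_j$ as a *boundary point*.

(c) Set

$$p_{j+1}=p_j+\alpha_jd_j,\qquad r_{j+1}=r_j+\alpha_jBd_j,\qquad d_{j+1}=-r_{j+1}+\frac{\|r_{j+1}\|^2}{\|r_j\|^2}d_j.$$

The two sums in (a) are updated recursively. If there are no variables, the procedure returns the empty vector as an inner point.

**Lemma 2.1.** *Procedure CG terminates after at most $1+\|B\|^{1/2}$ products with $B$. A boundary point satisfies $q(p)\le-1/200$. An inner point satisfies*

$$\|p\|<\tfrac1{10},\qquad q(p)\le0,\qquad\|c+Bp\|\le\tfrac1{10}.$$

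*Proof.* We use the standard conjugate gradient relations ([8]; see also [9, Lemma 2.1]). After $j$ completed steps:

- the residuals $r_i=c+Bp_i$, $0\le i\le j$, are mutually orthogonal;
- $d_0,\dots,d_{j-1}$ are $B$-conjugate;
- these directions span $K_j=\operatorname{span}\{c,Bc,\dots,B^{j-1}c\}=\operatorname{span}\{r_0,\dots,r_{j-1}\}$.

Since each of these directions has positive curvature, $B$ is positive definite on $K_j$. The recurrence gives $d_j=-\|r_j\|^2\sum_{i\le j}r_i/\|r_i\|^2$ whenever $r_j\neq0$. Hence

$$r_j^Td_j=-\|r_j\|^2,\qquad\|d_j\|=\|r_j\|^2/m_j.$$

Every segment $[p_i,p_i+\tau d_i]$ that the path traverses has $\tau\,d_i^TBd_i\le\|r_i\|^2$ and $m_i>1/10$. Therefore

$$q(p_i+\tau d_i)-q(p_i)\le-\frac\tau2\|r_i\|^2=-\frac{m_i}2\|\tau d_i\|\le-\frac1{20}\|\tau d_i\|.$$

Summing over the segments shows that $q(p_i)\le0$ for all $i$. It also shows that $q(p)\le-\|p\|/20=-1/200$ at a boundary point.

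An inner point is a convex combination of $p_0,\dots,p_j\in K_j$, and $q$ is convex on $K_j$. This gives $\|p\|<1/10$ and $q(p)\le0$. Its residual is either zero or $m_j^2\sum_{i\le j}r_i/\|r_i\|^2$, whose norm is $m_j\le1/10$.

It remains to count the steps. Suppose that $j\ge1$ steps have been completed, so that $m_{j-1}>1/10$ and $\|p_j\|<1/10$. Let $T$ be the compression of $B$ to $K_j$. Its eigenvalues lie in $(0,\|B\|]$, and $Tp_j=-c$ because $r_j\perp K_j$. With $C_j$ the Chebyshev polynomial of the first kind, put

$$P(z)=\frac{\|B\|}{2j^2z}\Big(1-C_j\big(1-2z/\|B\|\big)\Big).$$

This is a polynomial of degree $j-1$ with $P(0)=1$, and $0\le zP(z)\le\|B\|/j^2$ on $[0,\|B\|]$. Since $B^ic=T^ic$ for $i\le j-1$,

$$\|P(B)c\|=\|P(T)Tp_j\|\le\frac{\|B\|}{10j^2}.$$

On the other hand, $r_i=P_i(B)c$ for a polynomial $P_i$ of degree exactly $i$ with $P_i(0)=1$. Thus $P(B)c=\sum_{i<j}\xi_ir_i$ with $\sum_i\xi_i=1$. Orthogonality and the Cauchy–Schwarz inequality give $\|P(B)c\|\ge m_{j-1}>1/10$.

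Hence $j<\|B\|^{1/2}$. At most one further product is used in the final pass. □

### 2.3. The affine scaling interior conjugate gradient path algorithm

**Algorithm 1.**

*Initialization step.* The data are $x_0\in\operatorname{int}(\Omega)$, $\varepsilon>0$, $R\in(0,\delta_0]$, $L\ge1$ and $\vartheta\in(0,1/2]$. Define $\mu$ and $a$ by (2.1). Put $A_0=\emptyset$ and $k=0$.

*Main step.*

1. Apply Procedure CG to $c(x_k,A_k)$ and $B(x_k,A_k)$. Call its result $p^{(k)}$, and put $y_k=x_k+W(x_k,A_k)\,p^{(k)}$.

2. If $p^{(k)}$ is a boundary point, put $x_{k+1}=y_k$ and $A_{k+1}=A_k$, and go to Step 5.

3. Otherwise form
$$I_k^+=\{i\notin A_k\mid s^i(y_k)\le a\},\qquad I_k^-=\{i\in A_k\mid\sigma^i(y_k)g^i(y_k)<0\}.$$
If both sets are empty, stop and return $y_k$.

4. With $s^i$ and $\sigma^i$ evaluated at $y_k$, put
$$x_{k+1}^i=\begin{cases}y_k^i-\sigma^i(1-\vartheta)s^i,&i\in I_k^+,\\ y_k^i+\sigma^i(2a-s^i),&i\in I_k^-,\\ y_k^i,&\text{otherwise,}\end{cases}$$
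and $A_{k+1}=(A_k\cup I_k^+)\setminus I_k^-$.

5. Increase $k$ by one and return to Step 1.

**Remark 2.1.** Step 1 changes a variable by at most $w^i/10$. Step 4 either multiplies its distance to the nearest bound by $\vartheta$, or raises that distance to $2a\le R/4$. So all points are strictly feasible, and

$$\|y_k-x_k\|_\infty\le R,\qquad\|x_{k+1}-x_k\|_\infty\le R,\qquad s^i(x_k)\le\vartheta a\quad(i\in A_k).\tag{2.5}$$

No step has to be cut back at the boundary. This is why no assumption on the computed steps will be needed.

## 3. Global Convergence Analysis

Let

$$\mathcal L(x_0)=\{x\in\Omega\mid f(x)\le f(x_0)\},\qquad Q(x)=\{y\in\Omega\mid\|y-x\|_\infty\le1\},\qquad\Delta=f(x_0)-\inf_\Omega f.$$

**Assumption 1.** There are $L\ge1$ and $\kappa_0,\kappa_1\ge0$ such that, for all $x\in\mathcal L(x_0)$ and $y,z\in Q(x)$,

$$\|g(y)-g(z)\|\le L\|y-z\|,\qquad\|H(x)\|\le L,$$

$$\|g(y)-g(x)-H(x)(y-x)\|\le\kappa_0\|y-x\|+\kappa_1\|y-x\|^2.$$

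We have two cases in mind.

- **Case (N):** $H=\nabla^2f$, $\kappa_0=0$, and without loss of generality $\kappa_1\ge1$. If $\mathcal L(x_0)$ is compact, this case applies whenever $F$ has locally Lipschitz second derivatives.
- **Case (GN):** $H=F'^TF'$, $\kappa_0=2L$ and $\kappa_1=0$. If $\mathcal L(x_0)$ is compact, this case applies whenever $g$ is locally Lipschitz. It therefore covers the smoothness assumed in [9].

Throughout this section Assumption 1 holds, the algorithm uses the constant $L$ of that assumption, and

$$R\le\delta_0,\qquad10\,\kappa_0R\le\varepsilon,\qquad\kappa_1R^2\le\varepsilon.\tag{3.1}$$

The first lemma shows that the accuracy of the model does not deteriorate near the boundary.

**Lemma 3.1.** *Let $x\in\mathcal L(x_0)\cap\operatorname{int}(\Omega)$ and let $A$ be any index set. Form $W$ and $q$ at $(x,A)$, and put*

$$h(p)=\frac{\Phi(x+Wp,A)-\Phi(x,A)}{\mu}.$$

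*Then, for $\|p\|\le1/10$,*

$$\|\nabla h(p)-\nabla q(p)\|\le0.04,\qquad|h(p)-q(p)|\le0.0015.$$

*Proof.* Put $d=Wp$. Then $\|d\|\le R\|p\|$ and $x+d\in Q(x)$. By Assumption 1 and (3.1), the contribution of $f$ to $\nabla h-\nabla q$ has norm

$$\frac1\mu\big\|W^T\big(g(x+d)-g(x)-H(x)d\big)\big\|\le\frac{\kappa_0R}\varepsilon\|p\|+\frac{\kappa_1R^2}\varepsilon\|p\|^2\le\frac{\|p\|}{10}+\|p\|^2.$$

Write $w^i=w^i(x)$. On the segment $[x,x+d]$ we have $s^i\ge0.9\,w^i$. By (2.2), the $i$th component of the contribution of the barrier is bounded in absolute value by

$$w^i\cdot\frac12\cdot\frac2{(0.9\,w^i)^3}\,(w^ip^i)^2\le2(p^i)^2.$$

This contribution therefore has norm at most $2\|p\|^2$. Altogether

$$\|\nabla h(p)-\nabla q(p)\|\le\frac{\|p\|}{10}+3\|p\|^2.$$

Integrating along $[0,p]$ gives $|h(p)-q(p)|\le\|p\|^2/20+\|p\|^3$. Both claims follow from $\|p\|\le1/10$. □

**Lemma 3.2.** *Suppose that $x_k\in\mathcal L(x_0)$.*

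(1) *If $p^{(k)}$ is a boundary point, then $\Phi(y_k,A_k)\le\Phi(x_k,A_k)-\mu/300$.*

(2) *If $p^{(k)}$ is an inner point, then*

$$\Phi(y_k,A_k)\le\Phi(x_k,A_k)+0.0015\,\mu,\qquad\|c(y_k,A_k)\|\le\tfrac16.\tag{3.2}$$

*Proof.* We combine Lemmas 2.1 and 3.1. At a boundary point,

$$h(p^{(k)})\le-0.005+0.0015<-1/300.$$

At an inner point, $h(p^{(k)})\le0.0015$ and $\|\nabla h(p^{(k)})\|\le0.14$. By (2.2) and (2.4),

$$c^i(y_k,A_k)=\frac{w^i(y_k)}{w^i(x_k)}\,\partial_ih(p^{(k)}).$$

The function $w^i$ is $1$-Lipschitz in $x^i$, so the ratio is at most $1.1$. Thus $\|c(y_k,A_k)\|\le0.154<1/6$. □

The next lemma shows that every change of the held set, in either direction, decreases the potential.

**Lemma 3.3.** *If $x_k\in\mathcal L(x_0)$ and Step 4 is executed, then*

$$\Phi(x_{k+1},A_{k+1})\le\Phi(y_k,A_k)-\frac\mu5\big(|I_k^+|+|I_k^-|\big).$$

*Proof.* Put $z=x_{k+1}-y_k$, and evaluate $g,s,\sigma,t$ at $y_k$. Both $y_k$ and $x_{k+1}$ lie in the convex set $Q(x_k)$. Hence

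$$f(x_{k+1})-f(y_k)\le\sum_i\Big(g^iz^i+\frac L2(z^i)^2\Big).$$

The remaining terms of $\Phi$ are separable, so it suffices to bound the contribution of each index. We use $a\le R/8$ and $La^2\le\mu/64$.

Let $i\in I_k^+$. Then $w^i=s^i\le a$ and $t^i\le1/8$. By (2.4) and (3.2),

$$s^i\sigma^ig^i\ge\mu\Big(\frac{49}{64}-\frac16\Big)\ge\frac\mu2.$$

Therefore $g^iz^i\le-(1-\vartheta)\mu/2\le-\mu/4$, while $\frac L2(z^i)^2\le\mu/128$. The term $\mu b(s^i/R)$ is replaced by $\mu b(a/R)$, which is no larger because $b$ is nonincreasing. The total change is at most $-\mu/5$.

Let $i\in I_k^-$. By (2.5), $0<2a-s^i\le2a$. Therefore $g^iz^i<0$ and $\frac L2(z^i)^2\le\mu/32$. The term $\mu b(a/R)$ is replaced by $\mu b(2a/R)$, and

$$b(a/R)-b(2a/R)=\int_{a/R}^{2a/R}\frac{(1-t)^2}t\,dt\ge\frac9{16}\log2>\frac13.$$

Again the total change is at most $-\mu/5$. □

We can now prove the basic convergence theorem. It produces an approximate multiplier $\lambda$ with the correct signs, and its complementarity error is of order $\mu=\varepsilon R$ rather than $\varepsilon$.

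**Theorem 3.4.** *Let Assumption 1 and (3.1) hold. Then Algorithm 1 stops after at most*

$$1+\frac{300\,\Delta}{\varepsilon R}\tag{3.3}$$

*iterations. Each iteration uses at most two evaluations of $g$ and at most*

$$2+\sqrt{LR/\varepsilon}\tag{3.4}$$

*products with $H(x_k)$.*

*The returned point $x$ lies in $\operatorname{int}(\Omega)\cap Q(x')$ for some $x'\in\mathcal L(x_0)$, and*

$$g(x)=\lambda+\rho,\qquad\|\rho\|\le\varepsilon/3.$$

*Every index with $\lambda^i\ne0$ satisfies $s^i(x)<R$, $\sigma^i(x)\lambda^i>0$, and one of the following:*

$$s^i(x)\le\vartheta a\quad\text{and}\quad\lambda^i=g^i(x),\tag{3.5}$$

$$s^i(x)>a\quad\text{and}\quad s^i(x)\,|\lambda^i|\le\tfrac76\mu.\tag{3.6}$$

*Proof.* Suppose that $x_k\in\mathcal L(x_0)$ and that iteration $k$ does not stop. By Lemmas 3.2 and 3.3, it decreases $\Phi$ by at least

$$\min\{\mu/300,\ \mu/5-0.0015\,\mu\}=\mu/300.$$

Since $f\le\Phi$ and $\Phi(x_0,\emptyset)=f(x_0)$, induction shows that every $x_k$ belongs to $\mathcal L(x_0)$ and that

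$$\inf_\Omega f\le\Phi(x_k,A_k)\le f(x_0)-k\mu/300.$$

This proves (3.3). By (2.4),

$$\|B(x_k,A_k)\|\le1+LR^2/\mu=1+LR/\varepsilon,$$

so Lemma 2.1 gives (3.4).

Let $x=y_k$ be the returned point. It lies in $Q(x_k)$ by (2.5). Put $c=c(x,A_k)$, so that $\|c\|\le1/6$.

For $i\in A_k$, take $\lambda^i=g^i(x)$ and $\rho^i=0$. The sign is correct because $I_k^-=\emptyset$, and (3.5) follows from (2.5).

For $i\notin A_k$ we have $s^i>a$, because $I_k^+=\emptyset$. Moreover,

$$g^i=\frac\mu{w^i}\Big(\sigma^i(1-t^i)^2+c^i\Big).$$

There are two cases.

- If $t^i<1/2$, then $w^i=s^i$ and $(1-t^i)^2>1/4>|c^i|$. So $\sigma^ig^i>0$ and $s^i|g^i|\le7\mu/6$. Take $\lambda^i=g^i$ and $\rho^i=0$.
- If $t^i\ge1/2$, take $\lambda^i=\sigma^i\mu(1-t^i)^2/w^i$ and $\rho^i=\mu c^i/w^i$. Then $|\rho^i|\le2\varepsilon|c^i|$. If $\lambda^i\ne0$, then $s^i=w^i<R$ and $s^i|\lambda^i|\le\mu/4$.

Hence (3.6) holds whenever $i\notin A_k$ and $\lambda^i\neq0$, and $\|\rho\|\le2\varepsilon\|c\|\le\varepsilon/3$. □

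The bounds (3.3) and (3.4) involve neither $n$ nor $\vartheta$. The held variables can therefore be placed arbitrarily close to their bounds without affecting these estimates.

## 4. Complexity Bounds for the Scaled Gradient

We now choose $R$ and $\vartheta$. The following assumption holds automatically if $\mathcal L(x_0)$ is compact.

**Assumption 2.** There are positive constants $\chi_g$ and $\chi_D$ such that, for all $x\in\mathcal L(x_0)$ and $y\in Q(x)$,

$$\|g(y)\|\le\chi_g,\qquad\|D(y)^{-1}\|\le\chi_D.$$

At the point returned by the algorithm, every index satisfies

$$|v^i|^\nu|g^i|\le(s^i)^\nu|\lambda^i|+|v^i|^\nu|\rho^i|,\tag{4.1}$$

where the first term on the right is read as zero if $\lambda^i=0$. Indeed, if $\lambda^ig^i\le0$, then $|g^i|\le|\rho^i|$. If $\lambda^ig^i>0$, then $\sigma^ig^i>0$ and $s^i<R$, so $|v^i|=s^i<1$. The same argument proves (4.1) with $|v^i|$ replaced by $\min\{1,|v^i|\}$.

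**Theorem 4.1.** *Let Assumption 1 hold in case (N), and let $g$ be bounded as in Assumption 2. For $\nu\in(0,1]$ and $\varepsilon\in(0,1]$, run Algorithm 1 with*

$$R=\min\Big\{\delta_0,\ \Big(\frac\varepsilon{\kappa_1}\Big)^{1/2},\ \Big(\frac\varepsilon L\Big)^{\frac{1-\nu}{1+\nu}}\Big\},\qquad\vartheta=\min\Big\{\frac12,\ \Big(\frac\varepsilon{\chi_g}\Big)^{1/\nu}\Big\}.$$

*Then the returned point satisfies $\Psi_\nu(x)\le10\varepsilon$. The numbers of iterations and of Hessian–vector products obey (1.3), with constants depending only on $\Delta$, $L$, $\kappa_1$ and $\delta_0$.*

*In particular, for $\nu\ge1/3$ these numbers are $O(\varepsilon^{-3/2})$ and $O(\varepsilon^{-7/4})$.*

*Proof.* Condition (3.1) holds, so Theorem 3.4 applies. For an index satisfying (3.5),

$$(s^i)^\nu|\lambda^i|\le\vartheta^\nu\chi_g\le\varepsilon.$$

For an index satisfying (3.6), the definition of $a$ gives

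$$(s^i)^\nu|\lambda^i|\le\frac76\mu a^{\nu-1}\le\frac{28}3\max\big\{\varepsilon R^\nu,\ L^{(1-\nu)/2}\mu^{(1+\nu)/2}\big\}\le\frac{28}3\varepsilon.$$

The last inequality uses $R\le1$ and $R\le(\varepsilon/L)^{(1-\nu)/(1+\nu)}$. The capped form of (4.1) now gives

$$\Psi_\nu(x)\le\tfrac{28}3\varepsilon+\tfrac13\varepsilon<10\varepsilon.$$

Put $\gamma=\max\{1/2,(1-\nu)/(1+\nu)\}$. Then

$$\min\{\delta_0,\kappa_1^{-1/2},L^{-1}\}\,\varepsilon^\gamma\le R\le\varepsilon^\gamma.$$

By (3.3) there are $O(\varepsilon^{-1-\gamma})$ iterations. By (3.4) each uses $O(\varepsilon^{(\gamma-1)/2})$ products. Finally,

$$1+\gamma=\max\Big\{\frac32,\frac2{1+\nu}\Big\},\qquad\frac{3+\gamma}2=\max\Big\{\frac74,\frac{2+\nu}{1+\nu}\Big\}.\qquad\square$$

The next theorem treats the stopping criterion of [9] itself. Since its exponent $\nu=1/2$ exceeds $1/3$, the dimension enters only through terms of lower order in $\varepsilon$.

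**Theorem 4.2.** *Let Assumptions 1 and 2 hold. Let $n_b\ge1$ be an upper bound on the number of variables that have a finite bound. Let $0<\varepsilon\le1/n_b$ and $\vartheta=\min\{1/2,(\varepsilon/\chi_g)^2\}$.*

(1) *In case (N), take*

$$R=\min\Big\{\delta_0,\ \Big(\frac\varepsilon{\kappa_1}\Big)^{1/2},\ \Big(\frac\varepsilon{Ln_b^2}\Big)^{1/3}\Big\}.$$

*Then Algorithm 1 uses*

$$O\big(\varepsilon^{-3/2}+n_b^{2/3}\varepsilon^{-4/3}\big)\ \text{iterations and}\quad O\big(\varepsilon^{-7/4}+n_b^{1/3}\varepsilon^{-5/3}\big)\ \text{products}.$$

(2) *In case (GN), take $R=\min\{\delta_0,\varepsilon/(20L)\}$. Then it uses $O(\varepsilon^{-2})$ iterations and products.*

*In both cases the constants depend only on $\Delta,L,\kappa_1,\delta_0$, and the returned point satisfies*

$$\|D(x)^{-1}F'(x)^TF(x)\|\le(4+\chi_D)\,\varepsilon.$$

*Proof.* In both cases (3.1) holds. Since $\varepsilon n_b\le1\le L$, we also have

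$$R\le\big(\varepsilon/(Ln_b^2)\big)^{1/3}\le1/n_b.$$

Consequently

$$\frac{\mu^2}a=8\max\big\{\varepsilon^2R,\ L^{1/2}\mu^{3/2}\big\}\le\frac{8\varepsilon^2}{n_b}.$$

The indices satisfying (3.5) contribute at most $\vartheta\chi_g^2\le\varepsilon^2$ to $\sum_is^i(\lambda^i)^2$. At most $n_b$ indices with $\lambda^i\neq0$ satisfy (3.6), and each contributes at most $(7/6)^2\mu^2/a$. Thus

$$\sum_is^i(\lambda^i)^2\le12\,\varepsilon^2.$$

Applying (4.1) with $\nu=1/2$ gives

$$\|D^{-1}g\|\le\sqrt{12}\,\varepsilon+\chi_D\varepsilon/3.$$

In both cases $\varepsilon=O(R)$. Hence (3.3) and (3.4) give $O(\varepsilon^{-1}R^{-1})$ iterations and $O(\varepsilon^{-3/2}R^{-1/2})$ products. It remains to insert $R^{-1}=O(\varepsilon^{-1/2}+n_b^{2/3}\varepsilon^{-1/3})$ in case (N), and $R^{-1}=O(\varepsilon^{-1})$ in case (GN). □

**Corollary 4.3.** *Suppose only that $\mathcal L(x_0)$ is compact and $g$ is locally Lipschitz. Let $\hat x_j$ be the point returned in Theorem 4.2(2) for $\varepsilon=2^{-j}/n$. Then*

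$$\|D(\hat x_j)^{-1}g(\hat x_j)\|=O(2^{-j}),$$

*and every accumulation point of $\{\hat x_j\}$ is stationary, whether or not it is isolated or nondegenerate.*

*Proof.* Assumptions 1 and 2 hold in case (GN), so the estimate follows from Theorem 4.2. The map $D^{-1}g$ is continuous on $\Omega$, because $|v^i|$ is locally bounded and is continuous wherever $g^i\ne0$. □

**Remark 4.1.** The constants in Theorem 4.1 need not be known. For $K=1,2,4,\dots$, run the algorithm from $x_0$ with $K$ in place of $L$, $\kappa_1$ and $\chi_g$. Abandon a run if an iteration that does not stop fails to decrease $\Phi$ by $\mu/300$, or if the returned point has $\Psi_\nu>10\varepsilon$.

The first test keeps the iterates in $\mathcal L(x_0)$, so every run obeys (3.3) and (3.4) with the true $L$. Any run with $K\ge\max\{L,\kappa_1,\chi_g\}$ succeeds. The number of runs is therefore bounded independently of $\varepsilon$, and the orders in (1.3) are unchanged. The constants now depend on $\chi_g$ as well.

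**Remark 4.2.** The classical behaviour at a regular interior solution $x_*$ is retained in case (N). Suppose that $\nabla^2f\succeq\zeta I$ near $x_*$, with $\zeta>0$. Restart the algorithm at a nonstationary $x\in\mathcal L(x_0)$ close to $x_*$, with

$$\varepsilon=K\|g(x)\|^2,\qquad K>100\kappa_1/\zeta^2,\qquad R=(\varepsilon/\kappa_1)^{1/2}.$$

The barrier is then inactive, $B$ is positive definite, and $\|B^{-1}c\|\le\|g(x)\|/(\zeta R)<1/10$. The norms of the conjugate gradient iterates increase towards $\|B^{-1}c\|$ [20], so the procedure returns an inner point. The algorithm stops in its first iteration, and (3.2) gives $\|g(y_0)\|\le K\|g(x)\|^2/6$.

## 5. Concluding Remarks

Apart from the choice of $H$ in case (GN), the proofs use the least-squares form of $f$ only through the fact that $f$ is bounded below. Theorems 3.4, 4.1 and 4.2(1) therefore apply to any objective on a box that is bounded below and satisfies the stated assumptions.

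The results concern Algorithm 1, not the unmodified method of [9]. They hold in exact arithmetic, and they guarantee approximate stationarity rather than a zero of $F$. We report no numerical experiments.

Two questions remain open. We do not know whether $\nu=1/3$ is the smallest exponent for which $O(\varepsilon^{-7/4})$ products suffice. Nor do we know whether the dependence on $n_b$ in Theorem 4.2(1) can be removed.
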